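\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{bigthm}{Theorem}
\renewcommand{\thebigthm}{\Alph{bigthm}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\atom}{\bm{\varphi}}
\newcommand{\btom}{\bm{\psi}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spark}{\operatorname{spark}}
\newcommand{\mx}{\mathfrak{m}}

\begin{document}
\title{The Sparsity Gap without Incoherence:\\ Uncertainty Principles for Continuous Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a continuous dictionary, neighboring atoms are nearly parallel, so uncertainty principles based on coherence say nothing. This paper proves an uncertainty principle for exact representations that holds in every analytic one-parameter dictionary spanning $\C^m$. Almost surely, a signal built from $s$ randomly located atoms has no representation with fewer than $\sqrt{sm/6}-s$ atoms, unless that representation uses an alias of a true atom. An alias is the image of a true atom under one of countably many maps that are fixed in advance. The bound is optimal up to the constant, and it persists when the second representation comes from a different dictionary. A second theorem shows that rewriting $s$ atoms takes at least $s$ times as many atoms as rewriting one, modulo a fixed subspace of controlled dimension. A third treats dictionaries with several parameters, assuming that derivatives of the atoms are linearly independent up to a given order.
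\end{abstract}

\section{Introduction}

How many atoms does it take to rewrite a typical sparse signal without using its own atoms? This paper studies the question for dictionaries whose atoms vary analytically with a parameter. We fix the setting and review earlier work, and then we state the results.

\subsection{Sparse Representation in Continuous Dictionaries}

Let $\K$ be $\mathbb{R}$ or $\C$. An \emph{$n$-parameter dictionary} is an analytic map
$$
\atom : \Theta \to \C^m, \qquad \Theta \subset \K^n \text{ open and connected},
$$
whose values, the \emph{atoms}, span $\C^m$. The basic example is the dictionary of exponentials
\begin{equation}\label{eqn:exp}
\atom(\theta) = ( \mathrm{e}^{\mathrm{i}\omega\theta} )_{\omega\in\Omega}, \qquad \theta\in\mathbb{R},
\end{equation}
where $\Omega\subset\mathbb{R}$ is any set of $m$ sampling times. It underlies super-resolution and compressed sensing off the grid~\cite{CF14,TBSR13}. Sampled Gaussian bumps give another example. Any surjective linear image of a dictionary is again a dictionary, so the definition allows arbitrary linear measurements.

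A signal $\bm{u}$ is \emph{represented over} a finite set $S\subset\Theta$ if
$$
\bm{u} = \sum\nolimits_{\theta\in S} x_\theta\, \atom(\theta).
$$
It is \emph{supported on} $S$ if it has such a representation with every $x_\theta\neq0$. A \emph{generic support} is a set of $s$ random parameters whose joint law is absolutely continuous. We assume nothing else about the coefficients.

\subsection{Uniqueness of Sparse Representations}

For algebraic dictionaries, uniqueness of the sparsest representation is well understood. With one parameter, a generic signal with $s<m/2$ atoms has no other representation with $s$ atoms~\cite{CC06}. Massarenti and Mella~\cite{MM24} give a criterion for any number of parameters.

Less is known about longer representations. For rank-one tensors, Ballico~\cite{Bal20} shows that a single extra term already permits new irredundant representations. Lovitz and Petrov~\cite{LP23} control longer tensor representations under hypotheses of Kruskal type. We know of no comparable lower bound that holds for all continuous dictionaries.

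\subsection{Uncertainty Principles}

Consider a finite dictionary with coherence $\mu$. Donoho and Elad~\cite{DE03} proved that two different representations of a signal, over sets $S$ and $T$, satisfy $\abs{S}+\abs{T}>\mu^{-1}$. Tropp~\cite{Tro10} found that typical signals do much better. If $S$ is linearly independent and the coefficients are random, then almost surely
\begin{equation}\label{eqn:tropp}
\abs{S}+\abs{T} > \delta+\mu^{-1}\sqrt{\abs{S}-\delta}, \qquad \delta=\abs{S\cap T},
\end{equation}
whenever $\delta<\abs{S}$. He called this phenomenon the \emph{sparsity gap}. In a dictionary with at least $2m$ atoms, $\mu$ is at least of order $m^{-1/2}$. At best, then, \eqref{eqn:tropp} gives a bound of order $\sqrt{m(\abs{S}-\delta)}$. For random supports in weakly incoherent tight frames, Tropp also proved a gap by a factor that tends to one as the redundancy grows.

A continuous dictionary has coherence one and infinite redundancy, so neither result applies. There is also a real obstruction. If $\Omega$ consists of integers that are not divisible by $q+1$, then the exponentials~\eqref{eqn:exp} satisfy
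\begin{equation}\label{eqn:alias}
\sum\nolimits_{l=0}^{q} \atom\bigl(\theta+2\pi l/(q+1)\bigr)=\bm{0}
\quad\text{for all $\theta$.}
\end{equation}
Any $s$ atoms can be traded for $qs$ others, however large $m$ may be. This is \emph{aliasing}: each new atom is a fixed function of one old atom.

\subsection{The Sparsity Gap}

Our first result says that aliasing is the only obstruction. We allow the second representation to use a second dictionary $\btom$, which may equal $\atom$. An \emph{alias system} is a countable family $\mathcal{A}$ of analytic maps from open subsets of the domain of $\atom$ to the domain of $\btom$. The \emph{overlap} of $S$ and $T$ is
$$
\delta = \#\{\theta\in S : g(\theta)\in T \text{ for some } g\in\mathcal{A}\}.
$$

\begin{bigthm}[Sparsity Gap with One Parameter]\label{thm:A}
Any one-parameter dictionaries $\atom$ and $\btom$ in $\C^m$ admit an alias system with the following property. Draw a generic support $S$. Almost surely, if a signal is supported on $S$ in $\atom$ and represented over $T$ in $\btom$, then
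$$
\abs{S}+\abs{T} \geq \sqrt{m(\abs{S}-\delta)/6}.
$$
\end{bigthm}

Thus every analytic one-parameter dictionary obeys the law that \eqref{eqn:tropp} yields for the most incoherent finite ones, once aliases count as overlap. The bound has content at sparsity proportional to the dimension: if $\abs{T}=\abs{S}=s$, then all but $24s^2/m$ true atoms have an alias in $T$. For the exponentials, the aliases are translations. The constant $1/6$ cannot be replaced by any number above $2$.

The second result bounds the length of representations that do use aliases. A \emph{confluent span of $e$ atoms} is a subspace spanned by derivatives $\atom^{(a)}(\theta)$, with $0\leq a<a_\theta$ and $\sum_\theta a_\theta\leq e$. Let $\spark_e(\atom)$ be the least $q\geq1$ for which some such subspace $E$ satisfies
$$
\sum\nolimits_{l=1}^{q} c_l(\tau)\,\atom(g_l(\tau)) \in E \quad\text{for all $\tau$ in an open set.}
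$$
Here the $c_l$ are analytic and nowhere zero, and the $g_l$ are analytic, nonconstant, and have distinct values. In other words, a single moving atom can be rewritten, modulo the fixed space $E$, with $q-1$ others.

\begin{bigthm}[No Economy of Scale]\label{thm:B}
Let $\atom$ be a one-parameter dictionary, and draw a generic support $S$. Almost surely, if a signal supported on $S$ is represented over a set $T$ disjoint from $S$, then
$$
\abs{S}+\abs{T}\geq\abs{S}\cdot\spark_e(\atom), \qquad e=\frac{6(\abs{S}+\abs{T})^2}{\abs{S}}.
$$
\end{bigthm}

For spectral estimation, the same argument gives an exact answer for a broad class of sampling patterns.

\begin{cor}[Sampling in Bursts]\label{cor:burst}
Let $\atom$ be the dictionary~\eqref{eqn:exp}, where $\Omega\subset\mathbb{Z}$ contains $L$ disjoint runs of $q\geq2$ consecutive integers. Draw a generic support $S$ of size $s\leq L/(6(q+1)^2)$. Almost surely, for every signal supported on $S$, each representation with $t$ terms reproduces all but at most $(t-s)/(q-1)$ of the original terms.
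\end{cor}

In particular, a representation with new frequencies (modulo $2\pi$) needs $qs$ terms. The identity~\eqref{eqn:alias} shows that both bounds can be attained. The runs may be placed anywhere; the case $q=2$ covers the doublet arrays of~\cite{RK89} on an integer grid.

With several parameters, the dimension $m$ is replaced by a finer quantity. Say that $\atom$ has \emph{resolution $R$ at sparsity $s$} if the vectors $\partial^\alpha\atom(\theta_i)$, for $\abs{\alpha}\leq R$ and $i\leq s$, are linearly independent for some choice of $\theta_1,\dots,\theta_s$.

\begin{bigthm}[Sparsity Gap with Several Parameters]\label{thm:C}
Any $n$-parameter dictionaries $\atom$ and $\btom$ in $\C^m$ admit an alias system with the following property. Assume that $\atom$ has resolution $R$ at sparsity $s$, and draw a generic support $S$ of size $s$. Almost surely, if a signal is supported on $S$ in $\atom$ and represented over $T$ in $\btom$, then
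$$
\abs{S}+\abs{T}\geq\frac{\sqrt{R+1}}{5n}\,(\abs{S}-\delta).
$$
\end{bigthm}

For each fixed $n\geq2$, the dependence on $R$ and $s$ is optimal. All three theorems concern exact representations. They make no claim about noise, and they do not improve~\eqref{eqn:tropp} for finite dictionaries.

The proofs build on an idea from web geometry. Chern~\cite{Che35} bounded the number of independent identities $\sum_{j\leq z}F_j(w_j)=\text{const}$ among $z$ functions of $s$ variables by roughly $z^2/(2s)$, by comparing leading Taylor coefficients. See~\cite{CG78} for higher codimension and~\cite{PP15} for an introduction. Zannier~\cite{Zan04} obtained related polynomial bounds for exponential equations over function fields. Chern's bound assumes constant coefficients and differentials $dw_j$ in general position. Our coefficients vary, and an adversary chooses the positions, so most of our work goes into removing these two assumptions. We separate leading terms by a matroid partition, as Nagel and Trok~\cite{NT20} did for fat points.

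\section{Dependencies on the Move}

If almost every support admits a second representation, then those representations form families. This section makes the observation precise.

A \emph{moving dependency} of length $z$ is an identity
\begin{equation}\label{eqn:moving}
\sum\nolimits_{j=1}^{z} c_j\cdot(\atom_j\circ w_j)=\bm{0}
\end{equation}
on a connected $\K$-analytic manifold $M$. Each $\atom_j$ is an $n$-parameter dictionary, each $w_j$ is an analytic map from $M$ to its domain, and each $c_j:M\to\C$ is analytic and nowhere zero.

The \emph{rank} of a family of $\K$-valued functions on $M$ is the largest dimension spanned by their differentials at a point. It is attained on a dense open set. A set $I$ of indices is \emph{independent} if $(w_i)_{i\in I}$ has rank $n\abs{I}$. Indices $j$ and $j'$ are \emph{aliased} if $w_j$, $w_{j'}$, and $(w_j,w_{j'})$ all have rank $n$. The indices of rank $n$ fall into \emph{alias classes} $\gamma$, with sums
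$$
\bm{G}_\gamma=\sum\nolimits_{j\in\gamma}c_j\cdot(\atom_j\circ w_j).
$$
An index is \emph{lonely} if it forms an alias class by itself.

Fix $\atom_1,\dots,\atom_z$. Let $\Sigma$ be the set of all parameters $w_j$ and nonzero coefficients $c_j$ for which $\sum_jc_j\atom_j(w_j)=\bm{0}$. Each connected analytic submanifold contained in $\Sigma$ carries a moving dependency.

\begin{lemma}\label{lem:cells}
The set $\Sigma$ is a countable union of connected analytic submanifolds, called \emph{cells}, with two properties.
\begin{enumerate}
\item If $j$ and $j'$ are aliased on a cell, then $w_{j'}=g\circ w_j$ throughout the cell, for an analytic map $g$.
\item Fix $s\leq z$. For almost every value of $(w_1,\dots,w_s)$, the set $\{1,\dots,s\}$ is independent on each cell where that value occurs.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The zeros of a nonzero analytic function lie in countably many smooth hypersurfaces. Indeed, at each zero, some partial derivative vanishes and has nonzero gradient. (When $\K=\mathbb{R}$, take a real or imaginary part.)

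We decompose $\Sigma\cap N$ for each connected analytic submanifold $N$ of the ambient space, by induction on $\dim N$. If the equations of $\Sigma$ do not vanish identically on $N$, apply the induction hypothesis to the hypersurfaces just described. Otherwise, cover $N$ by countably many charts. In each chart, the points where some $w_j$ or $(w_j,w_{j'})$ drops rank are zeros of a nonzero analytic function, so induction handles them too. Near any other point, the constant rank theorem provides the maps $g$. This proves 1).

By Sard's theorem, a cell on which $(w_1,\dots,w_s)$ has rank below $ns$ has a null image. This proves 2).
\end{IEEEproof}

Apply the lemma to $s$ copies of $\atom$ and $t$ copies of $\btom$, for every $s$ and $t$. Call the first $s$ indices \emph{true}. Let $\mathcal{A}$ collect the countably many maps $g$ that lead from a true index to one of the others.

\begin{cor}\label{cor:transfer}
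Draw a generic support $S$. Almost surely, whenever a signal is supported on $S$ in $\atom$ and represented over $T$ in $\btom$, there is a moving dependency of length at most $\abs{S}+\abs{T}$ whose true indices are independent. At least $\abs{S}-\delta$ of them are lonely.
\end{cor}

\begin{IEEEproof}
Discard the atoms of $T$ with zero coefficient, and subtract the two representations. The result is a point of $\Sigma$, which lies in a cell where the true indices are independent. Two true indices cannot be aliased. So a true index that is not lonely is aliased to an index from $T$, and it contributes to $\delta$.
\end{IEEEproof}

\section{Local Tools}

We need to show that the terms of~\eqref{eqn:moving} cannot cancel across alias classes. The tools are three facts about leading Taylor coefficients and linear forms. In coordinates centered at a point $p$, write $\mx$ for the ideal of analytic germs that vanish at $p$.

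\subsection{Leading Forms}

A function that is constant on the fibers of a submersion has a leading form that is constant along those fibers. Variable coefficients spoil this property, but only to a bounded extent.

\begin{lemma}\label{lem:leading}
Let $\pi$ be an analytic submersion on an open set, and let $c_1,\dots,c_b$ be analytic and nowhere zero. At every point $p$ of some smaller nonempty open set, the following holds.

Let $g=\sum_{l\leq b}c_lF_l$, where the germs $F_l$ are constant on the fibers of $\pi$. Let $\mathfrak{b}$ be zero or an ideal generated by monomials in coordinates that are constant on those fibers. Suppose that $g\in Q+\mx^{d+1}+\mathfrak{b}$, where $Q$ is homogeneous of degree $d$. Then
$$
\partial_{u_1}\cdots\partial_{u_b}Q\in\mathfrak{b}\quad\text{for all } u_1,\dots,u_b\in\ker d\pi(p).
$$
\end{lemma}

\begin{IEEEproof}
On a small connected open set, choose commuting vector fields $V_1,V_2,\dots$ that span $\ker d\pi$. Put $\bm{c}=(c_1,\dots,c_b)$. Let $W_a$ be the span of the vectors $V^\alpha\bm{c}$ with $\abs{\alpha}\leq a$, over the field of quotients of analytic functions. These spaces increase from dimension one to dimension at most $b$, and they stay fixed as soon as two consecutive ones agree. Hence $W_b=W_{b-1}$. For $\abs{\beta}=b$, we can therefore write
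$$
V^\beta\bm{c}=\sum\nolimits_{\abs{\alpha}<b}r_{\beta\alpha}V^\alpha\bm{c}.
$$
Take $p$ away from the zeros of the denominators of the $r_{\beta\alpha}$.

The fields annihilate each $F_l$, so $g$ satisfies the same identities as $\bm{c}$. They also preserve $\mathfrak{b}$. We may assume that $d\geq b$. Modulo $\mathfrak{b}+\mx^{d-b+1}$, the right-hand side of the identity for $g$ vanishes. The left-hand side is the derivative of $Q$ along the vectors $V_i(p)$, taken $\beta_i$ times each. Multilinearity completes the proof.
\end{IEEEproof}

We pair this lemma with an elementary remark. Let $\ell$ be a linear form with $\ell(v)\neq0$. If $\ell^a$ is the exact power of $\ell$ that divides a nonzero polynomial $P$, and $a\geq1$, then $\ell^{a-1}$ is the exact power that divides $\partial_vP$. Consequently, if $\ell^a$ divides $P\neq0$, then
\begin{equation}\label{eqn:survive}
\partial_{v_1}\cdots\partial_{v_a}P\neq0\quad\text{whenever all } \ell(v_i)\neq0.
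\end{equation}

\subsection{From Subspaces to Lines}

The next lemma reduces several parameters to one. It is trivial when $n=1$.

\begin{lemma}\label{lem:lines}
Consider finitely many $n$-dimensional spaces $U_j$ of linear forms on a vector space. Write a bar for restriction to a subspace $V_0$, and assume that $\dim\bar U_j=n$. For generic $y_1,\dots,y_{n-1}\in V_0$, the forms in $U_j$ that vanish on every $y_a$ are the multiples of a single form $\ell_j\neq0$. Moreover:
\begin{enumerate}
\item The forms $\ell_j$ and $\ell_{j'}$ are proportional exactly when $U_j=U_{j'}$. The same holds with bars.
\item For every index set $I$, we have
$$
\dim\sum\nolimits_{j\in I}\bar U_j\leq n\dim\operatorname{span}\{\bar\ell_j:j\in I\}.
$$
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Define $\ell_j$ as the determinant whose first row is a basis of $U_j$ and whose other rows are the values of this basis at the $y_a$. It depends polynomially on $y$. As $y$ varies, it runs through every direction in $U_j$. Thus, for generic $y$, we have $\ell_j\neq0$, and $\ell_j\notin U_{j'}$ whenever $U_j\neq U_{j'}$. The same is true with bars, which proves 1).

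Now make $n$ generic choices of $y$. For each $j$, the $n$ resulting forms span $U_j$. For each choice, the span of the $\bar\ell_j$ has its generic dimension. This proves 2).
\end{IEEEproof}

\subsection{A Partition into Independent Sets}

The Rado--Horn theorem~\cite{Hor55} states that a finite family of vectors splits into $k$ linearly independent subfamilies if and only if each subfamily $I$ satisfies $\abs{I}\leq k\rank(I)$.

\begin{lemma}\label{lem:partition}
Suppose that a family of linear forms $\lambda_j$ satisfies $\abs{I}\leq k\rank(I)$ for each subfamily $I$. Fix a member $\lambda$. There are vectors $v_1,\dots,v_{2k}$, with all $\lambda(v_i)=1$, that have the following property. If $b$ members of the family are proportional to a form $\lambda'$ that is not a multiple of $\lambda$, then $\lambda'$ vanishes on at least $b$ of the $v_i$.
\end{lemma}

\begin{IEEEproof}
Remove the multiples of $\lambda$, and pass to the quotient by $\lambda$. A nonempty subfamily with rank $r$ in the quotient has $r\geq1$, so its size is at most $k(r+1)\leq2kr$. The Rado--Horn theorem gives $2k$ groups, each independent modulo $\lambda$. Choose $v_i$ to annihilate the $i$th group, with $\lambda(v_i)=1$. Proportional forms lie in different groups.
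\end{IEEEproof}

\section{Splitting a Dependency}

The following theorem is the core of the paper. Apart from some exceptional indices, a moving dependency splits into its alias classes modulo a small subspace.

\begin{thm}\label{thm:split}
Consider a moving dependency of length $z$ and an integer $k\geq1$. There are an integer $r\geq0$ and a union of alias classes, whose members we call \emph{active}, with these properties.
\begin{enumerate}
\item At most $z-kr/n$ indices are active. In particular, $r\leq nz/k$.
\item An independent set contains at most $r$ inactive indices.
\item Every nonempty open subset of $M$ contains a point $p$ such that, for each $R$, there is a subspace $E$ with
$$
\dim E\leq3kz\binom{R+n-1}{n-1}
$$
that contains all derivatives of order at most $R$, at $p$, of every active class sum $\bm{G}_\gamma$.
\end{enumerate}
When $n=1$, every active $\bm{G}_\gamma$ maps all of $M$ into the span of the vectors $\atom_j^{(a)}(w_j(p))$ with $a<3k$ and $j\leq z$.
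\end{thm}

\begin{IEEEproof}
We first freeze the crowded parameters. We then separate the other terms in two rounds.

\emph{Step 1: Freezing.}
The maps $w_j$ have $nz$ scalar components. Choose a set $J$ of components that maximizes $\abs{J}-k\rank(J)$, and put $r=\rank(J)$. Then $\abs{J}\geq kr$, and each set $I$ of components outside $J$ satisfies
\begin{equation}\label{eqn:sparse}
\abs{I}\leq k\,(\rank(I\cup J)-r).
\end{equation}
Call $j$ active if $J$ and $w_j$ together have rank $r+n$. An alias class is entirely active or entirely inactive. No component of an active index lies in $J$, which gives 1).

Let $\zeta$ list $r$ members of $J$ with rank $r$. Choose $p$ in the given open set so that every family of components has constant rank near $p$. Let $U_j$ be the span of the differentials of the components of $w_j$ at $p$. If $j$ has rank $n$ and is inactive, then $U_j$ meets the span of $d\zeta(p)$ nontrivially. For an independent set, the $U_j$ form a direct sum, which gives 2).

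For 3), we may assume that some index is active. Let $\Lambda$ be the level set of $\zeta$ through $p$, and write a bar for restriction to its tangent space. Group the active indices into \emph{clusters} $C$ according to the space $\bar U_j$. Each cluster is a union of alias classes. Fix a representative $j_0$ in each cluster and in each class. Near $p$, every $w_j$ in a cluster is a function of the submersion $\pi_C=(\zeta,w_{j_0})$. Likewise, every $w_j$ in a class is a function of the submersion $\pi_\gamma=w_{j_0}$. After moving $p$ slightly, we may assume that Lemma~\ref{lem:leading} applies at $p$ to each of these submersions, with the corresponding coefficients $c_j$.

\emph{Step 2: The subspace.}
Apply Lemma~\ref{lem:lines} to the active $U_j$, with $V_0=T_p\Lambda$. Choose coordinates $(\zeta,\xi,\tau)$ centered at $p$, where $\tau$ has $n-1$ entries and $\partial/\partial\tau_a=y_a$ at $p$. Then $\ell_j$ is a linear form in $(\zeta,\xi)$, and $\bar\ell_j$ is a nonzero linear form in $\xi$. For a set $I$ of active indices, \eqref{eqn:sparse} gives $n\abs{I}\leq k\dim\sum_I\bar U_j$. By Lemma~\ref{lem:lines},
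\begin{equation}\label{eqn:density}
\abs{I}\leq k\dim\operatorname{span}\{\bar\ell_j:j\in I\}.
\end{equation}
In particular, each cluster has at most $k$ members.

For each $j$, we select a smooth hypersurface $\{H_j=0\}$ through $w_j(p)$ in $\K^n$, with $dH_j\neq0$, and we put $h_j=H_j\circ w_j$.
\begin{itemize}
\item If $j$ is active, $w_j$ is an immersion on the submanifold $\{\zeta=0,\ \xi=0\}$. Take the image of this submanifold. The linear part of $h_j$ is a nonzero multiple of $\ell_j$.
\item If $j$ is inactive, $w_j$ has constant rank below $n$ on $\Lambda$. Take a hypersurface that contains $w_j(\Lambda)$ locally. Then $h_j$ lies in the ideal $(\zeta)$.
\end{itemize}
Expand $\atom_j$ at $w_j(p)$, in coordinates of which the first is $H_j$. Let $E$ be the span, over all $j$, of the coefficients of monomials with total degree at most $R$ and degree below $3k$ in $H_j$. Its dimension obeys the stated bound.

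Let $f$ be a linear functional that vanishes on $E$. Let $F_j$ be the Taylor polynomial of degree $R$ of $f\circ\atom_j$ in these coordinates. It is divisible by $H_j^{3k}$. Define
$$
g_\gamma=\sum\nolimits_{j\in\gamma}c_j\cdot(F_j\circ w_j),\qquad g_C=\sum\nolimits_{\gamma\subset C}g_\gamma.
$$
Since $f\circ\bm{G}_\gamma-g_\gamma\in\mx^{R+1}$, it suffices to show that $g_\gamma\in\mx^{R+1}$. The inactive terms lie in $(\zeta)^k$, so~\eqref{eqn:moving} implies
$$
\sum\nolimits_Cg_C\in\mathfrak{a}:=(\zeta)^k+\mx^{R+1}.
$$

\emph{Step 3: Each $g_C$ lies in $\mathfrak{a}$.}
Suppose not. Consider the monomials outside $\mathfrak{a}$ that occur in some $g_C$. Let $(d,a,a')$ be the lexicographically least value of their total degree, degree in $\zeta$, and degree in $\xi$. Thus $d\leq R$ and $a<k$. Let $P_C$ be the part of $g_C$ with these three degrees. The $P_C$ sum to zero, and they do not all vanish. Write $\bar\ell_C$ for the form of the representative of $C$. We claim two things.
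\begin{enumerate}
\item[(i)] If $v_1,\dots,v_{\abs{C}}$ are $\xi$-directions in $\ker\bar\ell_C$, then the product of the $\partial_{v_i}$ annihilates $P_C$.
\item[(ii)] The polynomial $P_C$ is divisible by $\bar\ell_C^{\,2k}$.
\end{enumerate}

For (i), note that $\bar\ell_C$ spans the forms in $\bar U_{j_0}$ that vanish on the $\tau$-directions. Hence we can add a $\tau$-direction to $v_i$ to obtain $u_i\in\ker d\pi_C(p)$. Apply Lemma~\ref{lem:leading} with $\mathfrak{b}=(\zeta)^k$. It shows that the product of the $\partial_{u_i}$ annihilates the part of $g_C$ with total degree $d$ and $\zeta$-degree $a$. Every monomial in that part has $\xi$-degree at least $a'$. Extract the terms of $\xi$-degree $a'-\abs{C}$ from the derivative to obtain (i).

For (ii), the functions $h_j$ with $j\in C$ all define the same hypersurface in $\Lambda$. Let $h(\xi,\tau)$ be the restriction of one of them to $\Lambda$. Each $h_j$ lies in the ideal $(h,\zeta)$, so
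$$
g_C\in(h,\zeta)^{3k}\subset(h^{2k})+(\zeta)^k.
$$
The part of $g_C$ with $\zeta$-degree $a$ is therefore divisible by $h^{2k}$. It has no terms of degree below $d$, so its terms of degree $d$ form a multiple of $\bar\ell_C^{\,2k}$. Since $\bar\ell_C$ involves only $\xi$, claim (ii) follows.

Now fix a cluster with $P_C\neq0$. By~\eqref{eqn:density}, Lemma~\ref{lem:partition} applies to the forms $\bar\ell_j$ with $\lambda=\bar\ell_C$. Let $D=\partial_{v_1}\cdots\partial_{v_{2k}}$ be the resulting operator. By (i), it annihilates $P_{C'}$ for every other cluster $C'$. By (ii) and~\eqref{eqn:survive}, it does not annihilate $P_C$. This contradicts $\sum_CP_C=0$.

\emph{Step 4: Each $g_\gamma$ lies in $\mx^{R+1}$.}
Suppose that this fails for a class in a cluster $C$. Consider the monomials that occur in some $g_\gamma$ with $\gamma\subset C$. Take the lexicographically least value of their total degree and their joint degree in $(\zeta,\xi)$. Let $P_\gamma$ be the corresponding part of $g_\gamma$. The total degree is at most $R$, so Step 3 gives
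\begin{equation}\label{eqn:cluster}
\sum\nolimits_{\gamma\subset C}P_\gamma\in(\zeta)^k.
\end{equation}
Write $\ell_\gamma$ for the form of the representative of $\gamma$. These forms are pairwise nonproportional.

Repeat the proof of (i) with $\pi_\gamma$ and $\mathfrak{b}=0$. It shows that $P_\gamma$ is annihilated by any $\abs{\gamma}$ derivatives along $(\zeta,\xi)$-directions in $\ker\ell_\gamma$. The $h_j$ with $j\in\gamma$ define the same hypersurface in $M$, so $P_\gamma$ is divisible by $\ell_\gamma^{3k}$.

Fix $\gamma$ with $P_\gamma\neq0$. For each other class $\gamma'\subset C$, choose a $(\zeta,\xi)$-direction $v$ with $\ell_{\gamma'}(v)=0\neq\ell_\gamma(v)$. Let $D$ be the product of the operators $\partial_v^{\abs{\gamma'}}$. Its order is $\abs{C}-\abs{\gamma}\leq k-\abs{\gamma}$, and it annihilates every other $P_{\gamma'}$. From~\eqref{eqn:survive} and~\eqref{eqn:cluster}, we obtain
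$$
0\neq DP_\gamma\in(\zeta)^{\abs{\gamma}}.
$$
Since $\bar\ell_\gamma\neq0$, we may replace one of the coordinates $\xi$ by $\ell_\gamma$. In the new coordinates, the $\zeta$-directions lie in $\ker\ell_\gamma$. Any $\abs{\gamma}$ derivatives in those directions annihilate $DP_\gamma$, so its degree in $\zeta$ is below $\abs{\gamma}$. This contradiction proves 3).

When $n=1$, the space $E$ lies in the span of the vectors $\atom_j^{(a)}(w_j(p))$ with $a<3k$, whatever the value of $R$. This span contains every Taylor coefficient of $\bm{G}_\gamma$. Since $M$ is connected, it contains $\bm{G}_\gamma(M)$.
\end{IEEEproof}

\section{Sparsity Gap with One Parameter}

For $n=1$, it remains only to choose $k$.

\begin{prop}\label{prop:one}
Consider a moving dependency of length $z$ with $n=1$. Let $I$ be an independent set of $\sigma\geq1$ indices. Some alias class $\gamma$ that meets $I$ satisfies
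$$
\abs{\gamma}\leq z/\sigma\quad\text{and}\quad\bm{G}_\gamma(M)\subset E,
$$
where $\dim E\leq6z^2/\sigma$. If all the dictionaries coincide, $E$ is a confluent span of $6z^2/\sigma$ atoms. If every index in $I$ is lonely, then $m\leq6z^2/\sigma$.
\end{prop}

\begin{IEEEproof}
Apply Theorem~\ref{thm:split} with $k=\lfloor z/\sigma\rfloor+1$. Then $r\leq z/k<\sigma$ and $3kz\leq6z^2/\sigma$. At least $\sigma-r$ members of $I$ are active, and they belong to different classes. The number of active indices is at most
$$
z-kr\leq(z/\sigma)(\sigma-r).
$$
So one of these classes has size at most $z/\sigma$.

If that class is a single index $i$, then $E$ contains $\atom_i(\theta)$ for all $\theta$ in an open set. By analyticity, it contains every atom of $\atom_i$, and $E=\C^m$.
\end{IEEEproof}

Theorem~\ref{thm:A} follows from Corollary~\ref{cor:transfer} by taking $I$ to be the set of lonely true indices.

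For Theorem~\ref{thm:B}, take $\btom=\atom$, and let $I$ contain all the true indices. The parameters $w_j$ are distinct at the point of the cell that comes from $S$ and $T$, so they are distinct on a dense open set. Restrict the class sum from Proposition~\ref{prop:one} to a short curve on which the parameters of the class are distinct and nonconstant. We obtain $\spark_e(\atom)\leq z/\abs{S}$ for $e=6z^2/\abs{S}$. Since $z\leq\abs{S}+\abs{T}$ and $\spark_e$ is nonincreasing in $e$, the theorem follows.

For the exponentials, translation invariance makes the conclusions explicit.

\begin{prop}\label{prop:exp}
Let $\atom$ be the dictionary~\eqref{eqn:exp}, for any finite $\Omega\subset\mathbb{R}$.
\begin{enumerate}
\item Theorem~\ref{thm:A} holds for $\btom=\atom$ with an alias system that consists of translations.
\item Draw a generic support $S$. Almost surely, every dependency with $z$ nonzero terms, which uses $\sigma\geq1$ frequencies from $S$, has a nonempty subsum with at most $z/\sigma$ terms that vanishes at all but $6z^2/\sigma$ points of $\Omega$.
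\end{enumerate}
\end{prop}

\begin{IEEEproof}
A subset of a generic support is generic. By Lemma~\ref{lem:cells}, the dependency lies in a cell $M$ on which its frequencies from $S$ are independent. Replace each $w_j$ by $w_j+\nu$ to obtain a moving dependency on $M\times\mathbb{R}$. The same indices remain independent. Two indices are now aliased exactly when $w_j-w_{j'}$ is constant on $M$. Only countably many such constants occur, so the last claim of Proposition~\ref{prop:one} proves 1).

The new class sum at $(x,\nu)$ is the entrywise product of $\atom(\nu)$ with the corresponding subsum at $x$. As $\nu$ varies, these products span all vectors that vanish wherever the subsum does. They lie in $E$, so the subsum has at most $\dim E$ nonzero entries. This proves 2).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:burst}]
Subtract the two representations, and combine frequencies that agree modulo $2\pi$. Let $\sigma$ be the number of original terms that are not reproduced. If $\sigma=0$, there is nothing to prove. Otherwise, we have a dependency that uses $\sigma$ frequencies from $S$ and has length $z\leq2\sigma+t-s$.

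Suppose that $z<(q+1)\sigma$. Then $6z^2/\sigma<L$. By Proposition~\ref{prop:exp}, a subsum with at most $q$ terms vanishes on an entire run. This is impossible, because a Vandermonde matrix with distinct nodes is invertible. Hence $z\geq(q+1)\sigma$, and $(q-1)\sigma\leq t-s$.
\end{IEEEproof}

Finally, we show that Theorem~\ref{thm:A} has the correct order. The example is a curve on a rational scroll, as in the classical extremal cases of Chern's bound~\cite{PP15}.

\begin{prop}\label{prop:sharp}
Let $s,B\geq1$ and $m=sB(B+1)/2$. There is a one-parameter dictionary on $\C$, with atoms in $\C^m$, that has the following property. Any $s$ atoms lie in the span of $sB$ atoms whose parameters avoid any prescribed countable set.
\end{prop}

\begin{IEEEproof}
Fix an integer $Q>s(B+1)$, and define
$$
\atom(\theta)=\bigl(\theta^{a+Qb}: a,b\geq0,\ a+sb<sB\bigr).
$$
The $m$ exponents are distinct. Given $S$, let $\Pi$ be the monic polynomial with roots $S$. Divide to obtain $\theta^Q=H\Pi+P_0$, where $\deg P_0<s$ and $\deg H=Q-s>sB$. For all but countably many $\nu$, the roots of $H-\nu$ are simple and avoid the prescribed set. Let $T$ consist of $sB$ of them.

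On $S\cup T$, we have $\theta^Q=P(\theta)$ for $P=P_0+\nu\Pi$. There, each coordinate $\theta^{a+Qb}$ agrees with the polynomial $\theta^aP(\theta)^b$, whose degree is below $sB$. Lagrange interpolation at the nodes $T$ expresses each atom from $S$ in terms of the atoms from $T$.
\end{IEEEproof}

Whatever the alias system, $S$ has countably many aliases, and we can avoid them all. Then $\delta=0$ and
$$
\abs{S}+\abs{T}=s(B+1)=\sqrt{2(1+1/B)\,sm}.
$$
So the constant $1/6$ in Theorem~\ref{thm:A} cannot be raised above $2$.

\section{Sparsity Gap with Several Parameters}

For general $n$, we compare the dimension of $E$ with the number of derivatives that it must contain.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:C}]
Take the moving dependency from Corollary~\ref{cor:transfer}. It has length $z\leq\abs{S}+\abs{T}$ and $\sigma\geq\abs{S}-\delta$ lonely true indices. The linear independence in the definition of resolution holds on a dense open subset of $\Theta^s$. Since the true indices are independent, we may apply Theorem~\ref{thm:split} at a point $p$ where it holds for the true parameters.

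At least $\sigma-nz/k$ lonely true indices are active. For each of them, $\bm{G}_\gamma=c_i\cdot(\atom\circ w_i)$, where $c_i(p)\neq0$ and $w_i$ is a submersion at $p$. Hence $E$ contains $\partial^\alpha\atom(w_i(p))$ for all $\abs{\alpha}\leq R$. These vectors are linearly independent, so
$$
\left(\sigma-\frac{nz}{k}\right)\binom{R+n}{n}\leq3kz\binom{R+n-1}{n-1}.
$$
Equivalently,
$$
\sigma\leq nz\left(\frac1k+\frac{3k}{R+n}\right).
$$
If $R+n<3$, the theorem is trivial. Otherwise, put $x=\sqrt{(R+n)/3}\geq1$ and $k=\lceil x\rceil$. Since $x\leq k\leq2x$, the last parenthesis is at most $5/(2x)<5/\sqrt{R+1}$.
\end{IEEEproof}

To see that the square root is needed, let $n\geq2$, and take
$$
\atom(\theta,\theta')=\atom_1(\theta)\otimes\atom_2(\theta').
$$
Here $\atom_1$ is the dictionary of Proposition~\ref{prop:sharp} for a single atom, with dimension $R+1=B(B+1)/2$. The vector $\atom_2$ lists the monomials of degree below $s(R+1)$ in $n-1$ variables. The Wronskian of $\atom_1$ is nonzero, and the entries of $\atom_2$ interpolate derivatives up to order $R$ at any $s$ distinct points. So $\atom$ has resolution $R$ at sparsity $s$.

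Rewrite the first factor of each true atom with $B$ atoms whose parameters avoid the first coordinates of all aliases of $S$. This produces a representation with $\delta=0$ and
$$
\abs{S}+\abs{T}\leq s(B+1)\leq s\bigl(\sqrt{2(R+1)}+1\bigr).
$$
For fixed $n$, the bound in Theorem~\ref{thm:C} is therefore optimal up to a constant factor.

\begin{thebibliography}{99}

\bibitem{Bal20} E.~Ballico, ``Tensor decompositions in rank $+1$,'' arXiv:2002.05891, 2020.

\bibitem{CF14} E.~J. Cand\`es and C.~Fernandez-Granda, ``Towards a mathematical theory of super-resolution,'' \emph{Comm. Pure Appl. Math.}, vol.~67, 2014.

\bibitem{Che35} S.-S. Chern, ``Abz\"ahlungen f\"ur Gewebe,'' \emph{Abh. Math. Sem. Univ. Hamburg}, vol.~11, 1935.

\bibitem{CG78} S.-S. Chern and P.~A. Griffiths, ``An inequality for the rank of a web and webs of maximum rank,'' \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} (4), vol.~5, 1978.

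\bibitem{CC06} L.~Chiantini and C.~Ciliberto, ``On the concept of $k$-secant order of a variety,'' \emph{J. London Math. Soc.}, vol.~73, 2006.

\bibitem{DE03} D.~L. Donoho and M.~Elad, ``Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~100, 2003.

\bibitem{Hor55} A.~Horn, ``A characterization of unions of linearly independent sets,'' \emph{J. London Math. Soc.}, vol.~30, 1955.

\bibitem{LP23} B.~Lovitz and F.~Petrov, ``A generalization of Kruskal's theorem on tensor decomposition,'' \emph{Forum Math. Sigma}, vol.~11, 2023.

\bibitem{MM24} A.~Massarenti and M.~Mella, ``Bronowski's conjecture and the identifiability of projective varieties,'' \emph{Duke Math. J.}, vol.~173, 2024.

\bibitem{NT20} U.~Nagel and B.~Trok, ``Segre's regularity bound for fat point schemes,'' \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} (5), vol.~20, 2020.

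\bibitem{PP15} J.~V. Pereira and L.~Pirio, \emph{An Invitation to Web Geometry}. Springer, 2015.

\bibitem{RK89} R.~Roy and T.~Kailath, ``ESPRIT---Estimation of signal parameters via rotational invariance techniques,'' \emph{IEEE Trans. Acoust. Speech Signal Process.}, vol.~37, 1989.

\bibitem{TBSR13} G.~Tang, B.~N. Bhaskar, P.~Shah, and B.~Recht, ``Compressed sensing off the grid,'' \emph{IEEE Trans. Inform. Theory}, vol.~59, 2013.

\bibitem{Tro10} J.~A. Tropp, ``The sparsity gap: Uncertainty principles proportional to dimension,'' in \emph{Proc. 44th Conf. Information Sciences and Systems}, 2010, arXiv:1003.0415.

\bibitem{Zan04} U.~Zannier, ``On the integer solutions of exponential equations in function fields,'' \emph{Ann. Inst. Fourier}, vol.~54, 2004.

\end{thebibliography}

\end{document}
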